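# Reweighting Is Not Enough for Multi-Label Ranking: A Computational Lower Bound for Label-Wise Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-label ranking is usually learned with a pairwise or a univariate surrogate loss. With kernel models, a univariate loss splits training into one binary problem per label. Some univariate losses are consistent, and Wu, Li, Xu and Zhu showed that a reweighted one has a generalization bound of the same order as the pairwise loss. We show that no choice of weights, base loss, kernel or efficient base learner gives such a label-wise method the guarantee of the pairwise method. We construct noiseless distributions on which exactly half of the labels are relevant, a linear model ranks perfectly, and the pairwise algorithm reaches ranking loss $o(1)$ in polynomial time. Under the subexponential Learning with Errors assumption, every polynomial-time label-wise learner has ranking loss at least $1/2-o(1)$ on them, which is the loss of guessing. For statistical query learners we prove the same separation unconditionally. The obstacle is purely computational: given unlimited time, a label-wise learner succeeds with polynomially many examples.

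## 1 Introduction

In Multi-Label Ranking (MLR), a predictor scores $c$ labels and pays for each relevant label that it fails to place above an irrelevant one. Pairwise surrogates penalize differences of scores, while univariate surrogates penalize each score separately.

Existing theory is favorable to the univariate approach. Dembczyński, Kotłowski and Hüllermeier [3] showed that the optimal ranking depends only on weighted label marginals, and they reduced MLR to $c$ independent binary problems. Convex pairwise losses, by contrast, are inconsistent [2]. Wu, Li, Xu and Zhu [1] found a remaining advantage of the pairwise loss: its generalization bound grows as $\sqrt c$, against $c$ for the consistent univariate loss. They then recovered the order $\sqrt c$ with a reweighted univariate loss.

Each of these bounds, however, contains the empirical risk of its own surrogate. They leave open whether some univariate method succeeds whenever the pairwise method does. An example that defeats one loss with one kernel would not settle this, since other weights or a stronger binary learner might repair it.

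We rule out all such repairs at once. Call a learner *label-wise* if it trains the $j$-th score from the inputs, the $j$-th label and the number of relevant labels. We show that efficient label-wise learners can fail to gain any constant advantage over guessing on a task that the pairwise algorithm solves almost perfectly. The labels in our construction are deterministic and balanced. All four univariate losses of [1] are then multiples of the consistent one, so the failure comes from neither inconsistency nor imbalance.

**Table 1.** Results on the distributions of Section 5.1. Here $N$ is the feature dimension and $\gamma>1/2$ is the exponent in Assumption 1.

| Learner | Resources | Ranking risk | Result |
|---|---|---|---|
| Pairwise | time $\mathrm{poly}(N)$ | $o(1)$ | Theorem 1 |
| Best label-wise | $\mathrm{poly}(N)$ examples, unlimited time | $o(1)$ | Proposition 1 |
| Every label-wise | time $\exp((\ln N)^{2\gamma-o(1)})$ | $\ge 1/2-o(1)$ | Theorem 2 (conditional) |
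| Every label-wise statistical query | queries and inverse tolerance up to $N^{\Omega(\ln N/(\ln\ln N)^3)}$ | $\ge 1/2-o(1)$ | Theorem 3 (unconditional) |

Technically, each label's value is encrypted under a key that occurs in every score except its own. Encryption alone is insufficient, because a comparison of two scores can combine what two labels have learned. We prevent this with a mask made of random halfspaces.

Section 2 discusses earlier work. Sections 3 and 4 define the problem and the learners. Section 5 gives the construction and the results, and Section 6 discusses their scope. The remaining proofs are in the appendices.

## 2 Related Work

**Consistency and generalization.** Consistency for MLR is studied in [1, 2, 3]. The dependence on $c$ of generalization bounds such as those in [1, 4] has since been reduced to logarithmic factors under suitable conditions [5, 6]. These results control the estimation error of a given surrogate. They do not compare what label-wise and joint algorithms can learn efficiently.

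**Label-wise reductions.** One-versus-all training with linear scorers can fail on linearly separable multiclass data [7, 8]. Zhang and Agarwal [9] repair this with nonlinear scorers that share parameters. These are the closest separations we know, and they concern specified hypothesis classes. Ours allows any efficient learner for each label. Read and Hollmén [10] question whether modeling label dependence helps once the base learners are strong enough. When computation is ignored, multi-label learnability under Hamming loss is equivalent to learnability of each coordinate [11].

**Hardness and borrowed tools.** Klivans and Sherstov [12] used lattice-based decryption to prove hardness for intersections and majorities of halfspaces. This does not imply hardness of ranking, since a good ranker need not predict any individual label. Subexponential Learning with Errors is combined with polynomial features in [13, 14].

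Lemma 1 adapts the interpolation of parity on a window [15] and its use for probabilistic rank [16]. The placement of keys is inspired by number-on-the-forehead communication [17], and masking a hard function by an easy one appears in [18]. The Parseval step of Lemma B.2 is the small-bias argument of Dodis and Smith [19]. The Parseval step of Theorem 3 is standard [20].

## 3 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$, $[\![\cdot]\!]$ for an indicator, and $\odot$ for the coordinatewise product. We set $\operatorname{sgn}(0)=0$. The *weight* of a polynomial is the sum of the absolute values of its coefficients. Weight is subadditive and submultiplicative, and it bounds the absolute value of the polynomial when all variables lie in $[-1,1]$.

### 3.1 Problem Setting

A sample $(x_i,y_i)_{i\in[n]}$ is drawn i.i.d. from a distribution $P$ on $\mathcal X\times\{\pm1\}^c$. The sets of relevant and irrelevant labels of $y$ are $S_y^+$ and $S_y^-$. A predictor is a map $f:\mathcal X\to\mathbb R^c$.

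### 3.2 Evaluation Measures and Risk

For a function $h:\mathbb R\to\mathbb R$, consider
$$\frac1{|S_y^+||S_y^-|}\sum_{p\in S_y^+}\sum_{q\in S_y^-}h\big(f_p(x)-f_q(x)\big).\tag{1}$$
The *ranking loss* uses $h(u)=[\![u\le0]\!]$, and the *partial ranking loss* uses $h(u)=(1-\operatorname{sgn}u)/2$. Their expectations under $P$ are $R^r(f)$ and $R^{pr}(f)$. We have $R^{pr}\le R^r$, and a uniformly random ranking has expected risk $1/2$ under both. We prove upper bounds for $R^r$ and lower bounds for $R^{pr}$.

## 4 Methods

### 4.1 Surrogate Losses

The pairwise loss $L_{pa}$ is (1) with $h=\ell$, and its risk is $R_{pa}$. We assume that $\ell$ is nonnegative, convex, non-increasing and 2-Lipschitz, with $\ell(0)=1$ and $\ell(u)\le2e^{-u}$ for $u\ge0$. The hinge loss and $\log_2(1+e^{-u})$ both qualify. These conditions give $R^r\le R_{pa}$.

The univariate losses $L_{u_1},\dots,L_{u_4}$ of [1] all have the form
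$$\sum_{j=1}^c\beta(y_j,|S_y^+|)\,\ell'\big(y_jf_j(x)\big).\tag{2}$$
We do not restrict the penalties $\beta$ or the base loss $\ell'$.

### 4.2 Learning Algorithms

Given features $\Phi:\mathcal X\to\mathbb R^N$, a linear predictor has scores $f_j(x)=\langle w_j,\Phi(x)\rangle$. Let $\|W\|^2=\sum_j\|w_j\|^2$. The algorithm $\mathcal A^{pa}$ minimizes the empirical pairwise risk plus $\lambda\|W\|^2$.

With a loss of the form (2), this objective separates over $j$, whatever the kernel. Solving the $c$ subproblems separately is a special case of the following.

**Definition 1 (Label-wise learner).** A label-wise learner consists of $c$ maps. The $j$-th map receives $(x_i,y_{ij},|S_{y_i}^+|)_{i\in[n]}$, a random string shared by all labels, and a test input $x$. It returns a score $g_j(x)$. The learner has *size* $T$ if each map is computed by a Boolean circuit with at most $T$ gates, counting inputs and outputs, with scores written as binary integers.

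Only the order of the scores matters, so fixed-point and floating-point outputs are covered. Every polynomial-time label-wise algorithm has polynomial size. Examples include boosting, a separate neural network for each label, and calibration of each score on its own label.

**Definition 2 (Label-wise statistical query learner).** In the statistical query (SQ) version [22], the $j$-th map receives no sample. It adaptively chooses functions $\varphi$ with values in $[-1,1]$ and receives $\mathbb E\,\varphi(x,y_j,|S_y^+|)$ to within a tolerance $\tau$. It sees only its own answers and the shared random string. Its computation is unrestricted.

## 5 Theoretical Analyses

Throughout, $d$ is a sufficiently large integer, and
$$c=2d^3,\qquad m=c-16d^2,\qquad t=\lceil\sqrt d\,\rceil .$$
Labels in $[m]$ are *main labels*. The others are *buffer labels*.

### 5.1 The Hard Distributions

We define a random distribution $P$ from independently drawn keys, masks and shifts.

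**Inputs and keys.** An input is $x=(x^1,\dots,x^m,z)$, with blocks $x^l\in\mathbb Z_Q^{d+1}$ and $z$ uniform on $\{\pm1\}^d$. Each $l\in[m]$ has an independent key $s_l\in\mathbb Z_Q^{d+1}$. Given the keys, the blocks and $z$ are independent. Put $\chi_l(x)=\psi(\langle s_l,x^l\rangle)$, where $\psi:\mathbb Z_Q\to\{\pm1\}$. We use two versions.

- *Parity version.* Here $Q=2$, keys and blocks are uniform, and $\psi(v)=(-1)^v$.
- *Lattice version.* Here $Q$ is the least prime with $Q\ge d^2$. The key is $s_l=(-s,1)$ for a uniform $s\in\mathbb Z_Q^d$. The block is $(a,\langle a,s\rangle+e+\mu\lfloor Q/2\rfloor)$, where $a\in\mathbb Z_Q^d$ and $\mu\in\{0,1\}$ are uniform and $e$ is a rounded $\mathcal N(0,d^2)$ variable, all independent. We set $\psi(v)=+1$ exactly when $v$ is at distance less than $Q/4$ from $0$ modulo $Q$.

Encode $x$ by a vector $\bar x$ of length $\nu=m(d+1)Q+d$. It lists $z$ and the indicator of each possible value of each block coordinate.

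**Masks.** For $l\in[m]$, let
$$M_l(z)=\prod_{k=1}^t\Big(\frac{\langle u_{lk},z\rangle}{\sqrt d}-\theta_{lk}\Big),\qquad \sigma_l=\operatorname{sgn}M_l,\qquad Y_l(x)=\chi_l(x)\sigma_l(z).$$
The vectors $u_{lk}\sim\mathcal N(0,I_d)$ and thresholds $\theta_{lk}\sim\mathrm{Unif}[-1,1]$ are independent. Almost surely no $M_l$ vanishes on $\{\pm1\}^d$. For fixed $z$, the $\sigma_l(z)$ are independent uniform signs.

**Shifts.** We need polynomials of degree about $\sqrt d$ that usually compute $\chi_l$ and signal when they may not. Set
$$B=\lceil\log_2Q\rceil,\qquad\Delta=\sqrt{3(d+1)\ln d},\qquad K_0=\lceil2B(2\Delta+1)\rceil,\qquad H=d^{5K_0}.$$

**Lemma 1 (Polynomials with an error flag; proof in Appendix A.1).** *For all $s,\rho\in\mathbb Z_Q^{d+1}$ there are polynomials $U,Z$ in the indicator variables of a block $\xi$, of degree at most $K_0$ and weight at most $H$, with the following properties.*

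1. *$Z(\xi)$ is a nonnegative integer, and $Z(\xi)=0$ implies $U(\xi)=\psi(\langle s,\xi\rangle)$.*
2. *For fixed $s,\xi$ and uniform $\rho$, we have $\Pr[Z(\xi)\ne0]\le2Bd^{-6}$.*

For each $j\in[c]$ and $l\in[m]\setminus\{j\}$, draw an independent uniform shift $\rho_{lj}$. Let $U_{lj},Z_{lj}$ be the polynomials for $(s_l,\rho_{lj})$, evaluated at $x^l$. Label $j$ is *flagged* at $x$ if some $Z_{lj}$ is nonzero. This event does not involve the $j$-th key, the $j$-th block or any mask.

**Labels.** Let $G=(2d)^t$, $\Gamma=4cHG$ and $\eta=2^{-dt}$. Define
$$F_j(x)=\frac{j\eta}{c}+\sum_{l\in[m]\setminus\{j\}}\big(\Gamma Z_{lj}-U_{lj}M_l\big).\tag{3}$$
The relevant labels of $x$ are the $c/2$ labels with the largest $F_j(x)$, with ties broken by index. This completes the definition of $P$.

**Features.** Let $K=K_0+t$ and $\Phi(x)=(1,\bar x)^{\otimes K}\in\{0,\pm1\}^N$, where $N=(\nu+1)^K$. This is the feature map of a polynomial kernel, and it does not depend on $P$. We have $\ln N=\Theta(\sqrt d\,\ln^{3/2}d)$ in the parity version and $\ln N=\Theta(\sqrt d\,\ln^{5/2}d)$ in the lattice version.

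The next lemma shows that an unflagged main label is determined by the term missing from its own score. For $j\in[m]$, define the *ideal label*
$$\tilde y_j(x)=\begin{cases}+1&\text{if $j$ is flagged at }x,\\ Y_j(x)&\text{otherwise.}\end{cases}$$

**Lemma 2 (What one label sees; proof in Appendix A.2).** *There is an event $\mathcal E$, of probability at least $1-e^{-d/3}$ over $P$ and $x$, on which the following hold.*

1. *At most $4d^2$ labels are flagged.*
2. *$y_j=\tilde y_j$ for every main label $j$.*
3. *$F_p-F_q>|M_q|$ for all main labels $p\in S_y^+$ and $q\in S_y^-$.*

### 5.2 Learning Guarantees

**Theorem 1 (Learning guarantee of $\mathcal A^{pa}$).** *In both versions, $f^*=d^{2t+1}F$ is linear in $\Phi$, and there is a deterministic $\Lambda=N^{O(1)}$ for which the following hold.*

1. *Almost surely $R^r(f^*)=0$. With probability at least $1-e^{-d/3}$, $f^*$ has a weight matrix of norm at most $\Lambda$.*
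2. *$\mathbb E\,R_{pa}(f^*)=O(1/d)$.*
3. *With $\lambda=1/(d\Lambda^2)$ and $n\ge d^2\Lambda^2N$, the output $\hat f$ of $\mathcal A^{pa}$ satisfies $\mathbb E\,R^r(\hat f)=O(1/d)$.*

The proof is in Appendix A.3. Thus a convex program of size polynomial in $N$ solves the task. Each label also carries enough information when taken alone.

**Proposition 1 (Label-wise learning without a time limit; proof in Appendix A.4).** *Suppose that the features lie in $\{0,\pm1\}^N$, exactly $c/2$ labels are always relevant, and some linear predictor has $R^r=0$. Then a label-wise learner achieves $R^r\le\varepsilon$ with probability at least $1-\delta$ from*
$$O\big(\varepsilon^{-1}\,(cN\ln c\,\ln(2/\varepsilon)+\ln(c/\delta))\big)$$
*examples. If $\mathsf P=\mathsf{NP}$, it can be run in polynomial time.*

An unconditional lower bound against all polynomial-time label-wise learners on such distributions would therefore prove $\mathsf P\ne\mathsf{NP}$.

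### 5.3 Lower Bounds

**Assumption 1 (Subexponential Learning with Errors).** *There is $\gamma\in(1/2,1)$ such that, for all large $d$, no circuit of size $2^{d^\gamma}$ distinguishes the following two sources with advantage greater than $d^{-2}$:*

- *independent pairs $(a,\langle a,s\rangle+e)$ with a common $s$, where $Q,s,a,e$ are as in the lattice version;*
- *independent uniform elements of $\mathbb Z_Q^d\times\mathbb Z_Q$.*

These parameters lie in the range of Regev's quantum reduction from worst-case lattice problems [21]. The best attacks we know take time $2^{\Theta(d)}$.

The other labels may be able to learn $s_j$ from their flags. The following property of the masks makes that knowledge useless.

**Lemma 3 (The masks have small bias; proof in Appendix B.1).** *Let $z_0,\dots,z_n\in\{\pm1\}^d$ satisfy $|\langle z_i,z_k\rangle|\le d/2$ for all $i\ne k$. Then every nonempty $I\subseteq\{0,\dots,n\}$ satisfies*
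$$\Big|\,\mathbb E\prod_{i\in I}\sigma_l(z_i)\Big|\le0.93^t .$$

The bound does not depend on $n$. This lets us handle samples much larger than $N$.

**Theorem 2 (Efficient label-wise learners do no better than guessing).** *Under Assumption 1, in the lattice version, the output $g$ of every label-wise learner of size at most $2^{d^\gamma/2}$ satisfies*
$$\mathbb E\big(R^{pr}(g)-\tfrac12\big)^2=O(d^{-2}).\tag{4}$$
*The expectation is over $P$, the sample and the learner's random string.*

The proof is in Appendix B.3. The permitted size is $\exp((\ln N)^{2\gamma-o(1)})$, which exceeds every polynomial in $N$ because $\gamma>1/2$. For SQ learners no assumption is needed.

**Theorem 3 (Unconditional SQ lower bound).** *In the parity version, consider a label-wise SQ learner that makes at most $2^{d/10}$ queries per label, with tolerance $\tau\ge2^{-d/10}$. There is a valid oracle for which its output satisfies (4).*

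The proof is in Appendix B.4. Here $2^{d/10}=N^{\Theta(\ln N/(\ln\ln N)^3)}$.

**Corollary 1 (No label-wise counterpart of the pairwise guarantee).** *Suppose Assumption 1 holds, and fix $\varepsilon>0$. No label-wise learner with time and sample size polynomial in $c,N,\Lambda$ achieves $\mathbb E\,R^{pr}\le1/2-\varepsilon$ on all distributions over $\{0,\pm1\}^N\times\{\pm1\}^c$ that admit a linear predictor with $\|W\|\le\Lambda$, $R^r=0$ and $R_{pa}\le\varepsilon$.*

*Proof.* By Theorem 1 and Markov's inequality, $P$ admits such a predictor with probability $1-o(1)$. The learner would then have $\mathbb E|R^{pr}(g)-1/2|\ge\varepsilon-o(1)$, contradicting (4). ∎

The bound also survives a joint choice of hyperparameters. Suppose an arbitrary rule, even one that knows $P$, selects among the outputs of $J$ learners covered by Theorem 2. Bounding a maximum of squares by their sum gives $\mathbb E|R^{pr}-1/2|=O(\sqrt J/d)$. Tuning $\lambda$ on the full ranking loss over a grid of $O(\ln N)$ values therefore does not help.

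## 6 Conclusion and Discussion

Reweighting lets a univariate loss match the complexity term of the pairwise bound [1]. Our results show that this cannot be extended to a guarantee that matches the pairwise method, as long as the labels are trained separately and efficiently. Label dependence is irrelevant to the optimal ranking [3], yet it can be necessary for finding even a weakly good ranking in polynomial time.

The distributions are worst-case constructions, and the lower bounds are quasi-polynomial in $N$. They do not cover models with parameters shared between labels, or penalties that depend on the other labels through more than $|S_y^+|$. We leave open whether the separation can be made exponential, and how many rounds of communication between labels are needed to remove it in general.

## References

[1] G. Wu, C. Li, K. Xu, J. Zhu. Rethinking and reweighting the univariate losses for multi-label ranking: consistency and generalization. NeurIPS 2021; arXiv:2105.05026.

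[2] W. Gao, Z.-H. Zhou. On the consistency of multi-label learning. *Artificial Intelligence*, 2013.

[3] K. Dembczyński, W. Kotłowski, E. Hüllermeier. Consistent multilabel ranking through univariate loss minimization. ICML 2012.

[4] G. Wu, J. Zhu. Multi-label classification: do Hamming loss and subset accuracy really conflict with each other? NeurIPS 2020.

[5] L. Wu, A. Ledent, Y. Lei, M. Kloft. Fine-grained generalization analysis of vector-valued learning. AAAI 2021.

[6] Y.-F. Zhang, M.-L. Zhang. Tight and fast bounds for multi-label learning. ICML 2025.

[7] A. Daniely, S. Sabato, S. Shalev-Shwartz. Multiclass learning approaches: a theoretical comparison with implications. NeurIPS 2012.

[8] P. Long, R. Servedio. Consistency versus realizable H-consistency for multiclass classification. ICML 2013.

[9] M. Zhang, S. Agarwal. Bayes consistency vs. H-consistency: the interplay between surrogate loss functions and the scoring function class. NeurIPS 2020.

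[10] J. Read, J. Hollmén. Multi-label classification using labels as hidden nodes. arXiv:1503.09022.

[11] V. Raman, U. Subedi, A. Tewari. A characterization of multioutput learnability. arXiv:2301.02729.

[12] A. Klivans, A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 2009.

[13] I. Diakonikolas, D. Kane, P. Manurangsi, L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS 2022.

[14] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT 2023.

[15] J. Aspnes, R. Beigel, M. Furst, S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 1994.

[16] J. Alman, R. Williams. Probabilistic rank and matrix rigidity. STOC 2017.

[17] A. Chandra, M. Furst, R. Lipton. Multi-party protocols. STOC 1983.

[18] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Computing*, 2011.

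[19] Y. Dodis, A. Smith. Correcting errors without leaking partial information. STOC 2005.

[20] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC 1994.

[21] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 2009.

[22] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

[23] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[24] E. Baum, D. Haussler. What size net gives valid generalization? *Neural Computation*, 1989.

[25] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

[26] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 1990.

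## Appendix A. Construction and Learning Guarantees

### A.1 Proof of Lemma 1

Let $\omega_i=(s_i\xi_i+\rho_i)\bmod Q$, taken in $\{0,\dots,Q-1\}$. For $0\le b<B$, let $V_b$ count the indices $i$ for which bit $b$ of $\omega_i$ is one. Each $V_b$ is a linear form in the indicator variables with coefficients in $\{0,1\}$, and
$$\langle s,\xi\rangle\equiv\sum_b2^bV_b-\sum_i\rho_i\pmod Q.$$

For uniform $\rho$, the $\omega_i$ are independent and uniform. In particular, $\mathbb EV_b$ does not depend on $s$ or $\xi$. Let $I_b$ be the set of integers in $[0,d+1]$ within distance $\Delta$ of this mean. Hoeffding's inequality gives $\Pr[V_b\notin I_b]\le2d^{-6}$. Define
$$Z=\sum_b\prod_{a\in I_b}(V_b-a)^2,$$
$$U=\sum_{k\in\prod_bI_b}\psi\Big(\sum_b2^bk_b-\sum_i\rho_i\Big)\prod_b\prod_{a\in I_b\setminus\{k_b\}}\frac{V_b-a}{k_b-a}.$$
The value $Z$ is a nonnegative integer, and it vanishes exactly when $V_b\in I_b$ for all $b$. In that case $U=\psi(\langle s,\xi\rangle)$ by Lagrange interpolation. This proves the first property, and a union bound over $b$ proves the second.

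Since $|I_b|\le2\Delta+1\le d$, both degrees are at most $K_0$. Each factor $V_b-a$ has weight at most $(d+1)(Q+1)\le d^4$, and each denominator is a nonzero integer. Hence $Z$ has weight at most $Bd^{4K_0}\le H$, and $U$ has weight at most $d^{B+8B\Delta}\le H$. ∎

### A.2 Proof of Lemma 2

Let $\mathcal E$ be the intersection of four events:

- (a) at most $4d^2$ labels are flagged;
- (b) the number of $j\in[m]$ with $Y_j=+1$ is within $2d^2$ of $m/2$;
- (c) $|M_l(z)|>\eta$ for all $l$;
- (d) every coordinate of every $u_{lk}$ has absolute value at most $\sqrt d$.

**Probability of $\mathcal E$.** Fix the keys and $x$. Different labels use different shifts, so they are flagged independently, each with probability at most $2mBd^{-6}\le1/d$. The $Y_j$ are independent uniform signs. By Hoeffding's inequality, (a) fails with probability at most $e^{-4d}$, and (b) with probability at most $2e^{-4d}$.

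Each $\theta_{lk}$ has density at most $1/2$. A union bound over the $t$ factors therefore gives
$$\Pr\big[|M_l(z)|\le\alpha^t\big]\le t\alpha\qquad(\alpha>0).\tag{5}$$
So (c) fails with probability at most $mt2^{-d}$. Finally, (d) fails with probability at most $2mtd\,e^{-d/2}$. The sum of these bounds is at most $e^{-d/3}$.

**The labels on $\mathcal E$.** By (d), each $M_l$ has weight at most $(d+1)^t\le G$. Define the threshold $F_0=-\sum_{l\in[m]}\chi_lM_l$. Put $h_j=\chi_jM_j$ for main labels and $h_j=0$ for buffer labels. By (3),
$$F_j-F_0=h_j+\frac{j\eta}c+\sum_{l\in[m]\setminus\{j\}}\big(\Gamma Z_{lj}-(U_{lj}-\chi_l)M_l\big).$$
If $j$ is unflagged, the sum vanishes. If $j$ is flagged, then
$$F_j-F_0\ge\Gamma-G-m(H+1)G\ge1.$$

By (c), the labels fall into three groups.

- *High labels* are the flagged labels and the main labels with $Y_j=+1$. They have $F_j-F_0>\eta$.
- *Middle labels* are the unflagged buffer labels. They have $0<F_j-F_0\le\eta$.
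- *Low labels* are the unflagged main labels with $Y_j=-1$. They have $F_j-F_0\le\eta-|M_j|<0$.

Recall that $m/2=c/2-8d^2$. By (a) and (b), there are at most $m/2+6d^2<c/2$ high labels and at most $m/2+2d^2<c/2$ low labels. Hence every high label is relevant and every low label is irrelevant. All three claims follow. ∎

### A.3 Proof of Theorem 1

**Part 1.** Fix the keys, the shifts, $x$ and $p\ne q$. Then $F_p(x)-F_q(x)$ is a polynomial in the mask parameters. Its value at the origin is an integer multiple of $\Gamma$ plus $(p-q)\eta/c$, which is nonzero. The mask parameters have a density and $\mathcal X$ is finite, so almost surely there is no tie at any input. Thus $R^r(f^*)=0$.

Each $F_j$ has degree at most $K$ in $\bar x$. It is therefore linear in $\Phi$, with a coefficient vector whose norm is at most its weight. Under (d), this weight is at most $1+m(\Gamma H+HG)\le2c\Gamma H$. We may take
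$$\Lambda=2d^{2t+1}c^{3/2}\Gamma H=d^{O(K)}=N^{O(1)}.$$

**Part 2.** Every term in the average defining $L_{pa}(f^*(x),y)$ is at most $\ell(0)=1$. Pairs containing a buffer label make up a fraction at most $16/d$. By (5), pairs whose irrelevant label $q$ is main and has $|M_q|\le d^{-2t}$ make up an expected fraction at most $2t/d^2$. On $\mathcal E$, all other pairs have $f_p^*-f_q^*\ge d$ by Lemma 2. Therefore
$$\mathbb E\,R_{pa}(f^*)\le e^{-d/3}+\frac{16}d+\frac{2t}{d^2}+2e^{-d}=O(1/d).$$

**Part 3.** We use [23, Corollary 13.8]. For a convex $L_0$-Lipschitz loss, the minimizer of the empirical risk plus $\lambda\|W\|^2$ has expected risk at most
$$R(W^*)+\lambda\|W^*\|^2+\frac{2L_0^2}{\lambda n}$$
for every $W^*$. Since $\|\Phi\|^2\le N$, the pairwise loss has $L_0^2\le8N$. Under (d), the expected pairwise risk of $\hat f$ is thus at most $R_{pa}(f^*)+17/d$. Use $R^r\le R_{pa}$ under (d) and $R^r\le1$ otherwise, and average over $P$. ∎

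### A.4 Proof of Proposition 1

Let $f$ be a linear predictor with $R^r(f)=0$. Almost surely, $y_j=+1$ exactly when at least $c/2$ of the $c-1$ inequalities $f_j>f_q$ hold. The class of such majorities of halfspaces has VC dimension $O(cN\ln c)$ [24].

For each $j$, let $g_j$ be a $\pm1$-valued member of this class that fits the $j$-th label on the sample. In a class of VC dimension $D$, with probability $1-\delta$, every hypothesis that fits $O(\varepsilon^{-1}(D\ln(2/\varepsilon)+\ln(1/\delta)))$ realizable examples has error at most $\varepsilon$ [25]. With the stated sample size, all $c$ errors are therefore at most $\varepsilon/2$ with probability $1-\delta$.

A pair is misranked only if one of its labels is mispredicted. The ranking loss is thus at most $2/c$ times the number of mispredicted labels, which gives $R^r(g)\le\varepsilon$.

By linear programming, a halfspace can be replaced on the sample by one whose weights have polynomially many bits. Finding $g_j$ is therefore an $\mathsf{NP}$ search problem. ∎

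## Appendix B. Lower Bounds

### B.1 Proof of Lemma 3

The $t$ factors of a mask are independent, so it suffices to prove the bound $0.93$ for one factor, with parameters $(u,\theta)$. The variables $\zeta_i=\langle u,z_i\rangle/\sqrt d$ are jointly Gaussian and standard, with correlations in $[-1/2,1/2]$. Each has density at least $0.24$ on $[-1,1]$. Each pair has joint density at most $1/(\pi\sqrt3)<0.19$.

Let $\delta=1/(2|I|)$. Cut $[-1,1]$ into $4|I|$ intervals of length $\delta$, and group them into adjacent pairs. Let $\theta'=\theta\pm\delta$ be the point corresponding to $\theta$ in the partner interval. Then $(u,\theta')$ has the same law as $(u,\theta)$.

Let $k$ count the $i\in I$ for which $\zeta_i$ lies between $\theta$ and $\theta'$. Since $[\![k=1]\!]\ge k-k(k-1)$,
$$\Pr[k=1]\ge0.24\,|I|\delta-0.19\,|I|^2\delta^2>0.07.$$
Write $\Pi(\theta)=\prod_{i\in I}\operatorname{sgn}(\zeta_i-\theta)$. When $k=1$, we have $\Pi(\theta')=-\Pi(\theta)$. Hence
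$$|\mathbb E\,\Pi(\theta)|=\tfrac12\big|\mathbb E[\Pi(\theta)+\Pi(\theta')]\big|\le0.93.\qquad∎$$

### B.2 Two Auxiliary Lemmas

Let $\mathbb E_p$ denote expectation over the $p$-th mask alone. This mask is independent of the keys, the shifts, the other masks, all inputs and the learner's random string.

Let $\epsilon_P$ be the probability that $\mathcal E$ fails at a fresh input, given the keys, masks and shifts. By Lemma 2, $\mathbb E\,\epsilon_P\le e^{-d/3}$.

**Lemma B.1 (From single scores to the ranking risk).** *Let $\tilde g_1,\dots,\tilde g_m$ be score functions determined by the keys, shifts, masks, training inputs and random string. Suppose $\tilde g_j$ depends on no mask except possibly the $j$-th. For a fresh input $x$, put*
$$D_p=\sup_{\alpha\in\mathbb R}\Big|\mathbb E_p\big[\sigma_p(z)\,[\![\tilde g_p(x)\le\alpha]\!]\big]\Big|.$$
*Suppose $\max_p\mathbb ED_p=O(d^{-2})$. If $g_j=\tilde g_j$ for all $j\in[m]$ with probability $1-O(d^{-2})$, then $g$ satisfies (4).*

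*Proof.* When $|S_y^+|=c/2$, the partial ranking loss equals
$$\frac12-\frac1{c^2}\sum_{p\ne q}y_p\operatorname{sgn}(g_p-g_q),$$
because pairs with equal labels cancel. Dropping the terms that contain a buffer label changes this by at most $16/d$. Replacing $y_p$ by $Y_p$ then changes it by at most $4/d$ on $\mathcal E$, and by at most $2$ otherwise. Define
$$A=\frac1{c^2}\sum_{\substack{p,q\in[m]\\p\ne q}}\mathbb E_x\big[Y_p(x)\operatorname{sgn}(\tilde g_p(x)-\tilde g_q(x))\big].$$
Whenever $g$ and $\tilde g$ agree on the main labels,
$$\big|\tfrac12-R^{pr}(g)-A\big|\le\frac{20}d+2\epsilon_P.$$
It remains to prove $\mathbb EA^2=O(d^{-2})$.

Expand $A^2$ using two fresh inputs $x,x'$. The result is $c^{-4}$ times a sum of expectations of
$$\chi_p(x)\sigma_p(z)\operatorname{sgn}\big(\tilde g_p(x)-\tilde g_q(x)\big)\cdot Y_{p'}(x')\operatorname{sgn}\big(\tilde g_{p'}(x')-\tilde g_{q'}(x')\big).$$
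At most $2c^3$ terms have $p\in\{p',q'\}$. In each remaining term, only $\sigma_p(z)$ and $\tilde g_p(x)$ depend on the $p$-th mask. We have $\mathbb E_p\sigma_p(z)=0$ and
$$\operatorname{sgn}(u-\alpha)=1-[\![u\le\alpha]\!]-[\![u<\alpha]\!].$$
The last indicator is a limit of indicators $[\![u\le\alpha']\!]$. So the $\mathbb E_p$-expectation of such a term is at most $2D_p$ in absolute value. Thus $\mathbb EA^2\le2/c+2\max_p\mathbb ED_p=O(d^{-2})$. ∎

**Lemma B.2 (A uniformly encrypted mask is hidden even given the pad).** *Let $(\varsigma_0,\varsigma)\in\{\pm1\}\times\{\pm1\}^n$ be random. Suppose every nonempty product of its coordinates has mean at most $\epsilon$ in absolute value. Let $v\in\{\pm1\}^n$ be uniform and independent. For every $C:\{\pm1\}^n\to\mathbb R$ and every power of two $\kappa\le2^n$,*
$$\mathbb E_v\sup_\alpha\Big|\mathbb E_{\varsigma_0,\varsigma}\big[\varsigma_0\,[\![C(v\odot\varsigma)\le\alpha]\!]\big]\Big|\le\frac1\kappa+2\kappa\epsilon.$$

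*Proof.* Sort the cube by the value of $C$, and cut it into $\kappa$ consecutive parts of equal size. Let $a_k$ be the indicator of the $k$-th part. Its Fourier expansion gives
$$\phi_k(v):=\mathbb E\big[\varsigma_0a_k(v\odot\varsigma)\big]=\sum_I\hat a_k(I)\,\mathbb E\Big[\varsigma_0\prod_{i\in I}\varsigma_i\Big]\prod_{i\in I}v_i,$$
$$\phi'_k(v):=\mathbb E\big[a_k(v\odot\varsigma)\big]-\frac1\kappa=\sum_{I\ne\emptyset}\hat a_k(I)\,\mathbb E\Big[\prod_{i\in I}\varsigma_i\Big]\prod_{i\in I}v_i.$$
By Parseval's identity, both functions have $L_2$ norm at most $\epsilon$.

Each set $\{C\le\alpha\}$ is a union of whole parts and a subset of one more part. The supremum is therefore at most
$$\sum_k|\phi_k(v)|+\frac1\kappa+\sum_k|\phi'_k(v)|.$$
Taking the expectation over $v$ proves the lemma. ∎

### B.3 Proof of Theorem 2

We may assume $d\le n\le2^{d^\gamma/2}$, adding unused examples if necessary.

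**Step 1: pass to the ideal labels.** For $j\in[m]$, let $\tilde g_j$ be the output of the $j$-th circuit when it is given $\tilde y_j(x_i)$ in place of $y_{ij}$. The number of relevant labels is constant, so $\tilde g_j$ depends on no mask except the $j$-th. By Lemma 2, $g_j=\tilde g_j$ for all main labels with probability at least $1-ne^{-d/3}$. By Lemma B.1, it suffices to show that $\mathbb ED_p=O(d^{-2})$ uniformly in $p$.

**Step 2: isolate one key.** Write $x_0$ for the test input. Condition on everything except the $p$-th mask, the key $s_p$ and the blocks $X=(x_0^p,\dots,x_n^p)$. This fixes $z_0,\dots,z_n$ and the set of examples at which $p$ is flagged. By Hoeffding's inequality, the hypothesis of Lemma 3 fails with probability at most $(n+1)^2e^{-d/8}=e^{-\Omega(d)}$. We assume from now on that it holds.

Let $C(X,v)$ be the output of the $p$-th circuit when the $i$-th training label is $+1$ if $p$ is flagged at $x_i$, and $v_i$ otherwise. This circuit is obtained by fixing inputs of the original one. Put $\varsigma_i=\sigma_p(z_i)$, $\varsigma=(\varsigma_1,\dots,\varsigma_n)$ and
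$$D(X,v)=\sup_\alpha\Big|\mathbb E_p\big[\varsigma_0\,[\![C(X,v\odot\varsigma)\le\alpha]\!]\big]\Big|.$$
Then $D_p=D(X,\chi)$, where $\chi=(\chi_p(x_i))_{i\in[n]}$.

**Step 3: estimate $D$ without the key.** Let $J\in[d^4,2d^4)$ be a power of two. Define $\hat D(X,v)$ in the same way as $D$, with $\mathbb E_p$ replaced by the average over $J$ independent masks.

The expectation inside $D$ equals
$$\Pr[\varsigma_0=1,\ C\le\alpha]-\Pr[\varsigma_0=-1,\ C\le\alpha].$$
Each term is the distribution function of a variable that is set to $+\infty$ when $\varsigma_0$ has the other sign. By [26], an empirical distribution function on $J$ samples has uniform error above $\delta$ with probability at most $2e^{-2J\delta^2}$. Integrating this bound gives, for every $(X,v)$,
$$\mathbb E|\hat D(X,v)-D(X,v)|\le3/\sqrt J\le3d^{-2}.\tag{6}$$
Given the $J$ sign vectors, $\hat D$ is computed by evaluating $C$ at $J$ points and sorting the results.

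**Step 4: build a distinguisher.** Given pairs $(a_i,b_i)$ for $0\le i\le n$, draw uniform bits $\mu_i$. Set
$$X_i=\big(a_i,\ b_i+\mu_i\lfloor Q/2\rfloor\big)\quad(0\le i\le n),\qquad v_i=(-1)^{\mu_i}\quad(i\in[n]),$$
and accept with probability $\hat D(X,v)$.

For each fixed choice of its coins and its $J$ sign vectors, this is a circuit of size $2^{d^\gamma/2}\,\mathrm{poly}(d)\le2^{d^\gamma}$. By Assumption 1 and (6), the expectations of $D(X,v)$ under the two sources differ by at most $7d^{-2}$.

Under the first source, $X$ has the law of the $p$-th blocks. Moreover, $v=\chi$ unless some noise value has $|e_i|\ge Q/8$. This has probability $(n+1)e^{-\Omega(d^2)}$. Hence $\mathbb ED(X,v)$ is within $e^{-d}$ of $\mathbb ED_p$.

Under the second source, $v$ is uniform and independent of $X$. Apply Lemma B.2 for each $X$, with $\epsilon=0.93^t$ from Lemma 3 and a power of two $\kappa\in[d^2,2d^2)$. This gives
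$$\mathbb ED(X,v)\le d^{-2}+4d^2\,0.93^t=O(d^{-2}).$$

Combining the two cases and removing the conditioning yields $\mathbb ED_p=O(d^{-2})$. ∎

### B.4 Proof of Theorem 3

We omit the constant argument $|S_y^+|$ from queries. For a main label $j$, let $y_j^\circ$ be $+1$ when $j$ is flagged, and an independent uniform sign otherwise. Call $\mathbb E\,\varphi(x,y_j^\circ)$ the *reference answer* to $\varphi$.

Let $\tilde g_j$ be the output of the run in which every query receives its reference answer. The inputs are uniform in the parity version, so this run depends on neither $s_j$ nor any mask. In particular, $D_j=0$.

For a query $\varphi$ in this run,
$$\mathbb E\,\varphi(x,\tilde y_j)-\mathbb E\,\varphi(x,y_j^\circ)=\mathbb E_x\big[(-1)^{\langle s_j,x^j\rangle}a(x)\big],$$
where
$$a(x)=\tfrac12\,\sigma_j(z)\,[\![j\text{ is unflagged}]\!]\,\big(\varphi(x,1)-\varphi(x,-1)\big).$$
The function $a$ is bounded by one in absolute value and does not depend on $s_j$. By Bessel's inequality, the difference exceeds $\tau/2$ in absolute value for at most $4/\tau^2$ of the $2^{d+1}$ keys. A union bound over all main labels and their queries shows that all these differences are at most $\tau/2$, except with probability $2m\,2^{-7d/10}$.

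By Lemma 2, every query also satisfies
$$|\mathbb E\,\varphi(x,y_j)-\mathbb E\,\varphi(x,\tilde y_j)|\le2\epsilon_P.$$
By Markov's inequality, $2\epsilon_P\le\tau/2$ except with probability $4e^{-d/3}/\tau=e^{-\Omega(d)}$.

Let the oracle return the reference answer whenever it is within $\tau$ of the true value. In all other cases, including queries for buffer labels, it returns the true value. This oracle is valid, and with probability $1-e^{-\Omega(d)}$ it produces $g_j=\tilde g_j$ for every main label. Lemma B.1 gives (4). ∎
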